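# The Limits of Iterated Dominance in Colonel Blotto Games with Flexible Tie-Breaking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ewerhart and Kaźmierowski (2024) showed that no allocation in the Arad-Rubinstein game is weakly dominated by another allocation. This paper determines how much can be gained by admitting mixed strategies and iteration. Two players each distribute $N\ge K$ units over $K\ge3$ battlefields, and a tie pays a fixed nonnegative amount that is less than a win. As $K\to\infty$, almost all allocations are strictly dominated if $N\le(\frac12-\varepsilon)K\ln K$, and almost none is weakly dominated if $N\ge(\frac12+\varepsilon)K\ln K$. If $N\ge(1+\varepsilon)K\ln K$, almost all survive iterated weak dominance in any order. Once the elimination is complete, the largest surviving bid is of exact order $\min\{N,(N/K)^4\}$. In the Arad-Rubinstein game itself, more than 97% of all allocations can never be eliminated.

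## 1. Preliminaries

### *1.1 Introduction*

In the experiment of Arad and Rubinstein (2012), two players distribute 120 units over six battlefields, and a tied battlefield is worthless to both. Ewerhart and Kaźmierowski (2024), henceforth EK, placed this game in a family $\mathcal B_\alpha(N,K)$ with $N$ units, $K$ battlefields, and tie payoff $\alpha/2$. Having found a very large equilibrium set, they asked whether dominance narrows the prediction.

They obtained two results. For $\alpha<2/K$, no pure strategy weakly dominates another (EK, Prop. 4). For $\alpha<1$, and under divisibility assumptions, certain allocations that leave more than half of the battlefields empty are never best responses (EK, Prop. 3). They did not examine weak dominance by mixed strategies, and they left open which strategies are iteratively undominated under standard tie-breaking (EK, Sec. 8.3).

These results are compatible with dominance removing almost nothing, and also with its removing almost everything. We show that both happen, and we locate the boundary.

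### *1.2 Contribution*

All results assume $N\ge K\ge3$ and a fixed $\alpha\in[0,2)$. They therefore cover the standard constant-sum game, $\alpha=1$.

The first main result concerns the share of allocations that can be eliminated when $K$ is large. For a single round, this share drops from almost one to almost zero at $N=\frac12K\ln K$. Iteration can move the threshold by a factor of at most two.

The second main result concerns the size of surviving bids. Let $m=N/K$ be the fair share. In the standard game with $K$ even and dividing $N$, equilibrium bids never exceed $2m$ (Dziubiński, 2017; EK, Cor. 4). Iterated weak dominance, carried to completion, also caps bids in terms of $m$ alone. But the cap is of order $m^4$, and we construct allocations showing that this order cannot be improved.

We also obtain three elementary results. An explicit class containing more than 97% of the allocations of the Arad-Rubinstein game is never eliminated. The allocation $(60,30,30,0,0,0)$, whose status EK left open, is strictly dominated in that game. Finally, their bound $\alpha<2/K$ is sharp.

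### *1.3 Related literature*

Work on discrete Blotto games has concentrated on equilibria (Hart, 2008; Dziubiński, 2017, 2025) and on their computation (Bichler and Ghosh, 2026; Pollatos and Kontogiannis, 2026). The results of EK are the strongest on dominance in $\mathcal B_\alpha(N,K)$ of which we are aware. In continuous majoritarian division problems, the related covering relation is known to exclude little (Epstein, 1998). Alon et al. (2021) study how many strategies survive iterated dominance in random games.

Several of our tools are borrowed. Self-justifying sets are a strict version of the best-response sets of Bernheim (1984) and Pearce (1984). Linear bounds on battlefield payoffs and uniform splits over two battlefields are standard, and appear in Hart (2008) and EK. The staircase condition in Section 3 is familiar from chip-firing on complete graphs (Cori and Rossin, 2000).

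### *1.4 Overview of the paper*

Section 2 sets up the model. Section 3 exhibits strategies that are never eliminated. Section 4 derives the threshold, and Section 5 determines the order of the largest surviving bid. Section 6 concludes. The longer proofs are in the Appendix.

## 2. The model

### *2.1 Setup and notation*

Players $A$ and $B$ choose from the set $S$ of *allocations*, that is, vectors of $K$ nonnegative integer *bids* with sum $N$. In $\mathcal B_\alpha(N,K)$, the payoff of $s$ against $t$ is
$$\pi(s,t)=\sum_{k=1}^K\Big(\mathbf 1_{s_k>t_k}+\frac\alpha2\,\mathbf 1_{s_k=t_k}\Big).$$
The Arad-Rubinstein game is $\mathcal B_0(120,6)$. We write
$$m=N/K,\qquad \gamma=1-\alpha/2,\qquad \|s\|^2=\textstyle\sum_k s_k^2 .$$
A *belief* is a probability distribution over the opponent's allocations. Best responses are taken in all of $S$.

### *2.2 Assumptions*

The following are maintained throughout.

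**Assumption 1.** $N\ge K\ge3$.

**Assumption 2.** $\alpha\in[0,2)$.

No parity or divisibility condition is needed. For $\alpha\ge2$, every allocation is the unique best response to itself, so nothing can be eliminated.

### *2.3 Dominance concepts*

An *elimination sequence* starts with the set $S$ for each player. Each step removes, for one or both players, some allocations that are weakly dominated by a mixed strategy in the current reduced game. The sequence is *complete* if it ends with sets $(W^A,W^B)$ from which nothing more can be removed. These sets may depend on the order of removal. An allocation is *immune* if no elimination sequence removes it.

Call $C\subseteq S$ *self-justifying* if each $s\in C$ is the unique best response to some belief on $C$.

**Lemma 1.** *Every member of a self-justifying set is immune.*

**Proof.** Suppose both current sets contain $C$. A mixed strategy that weakly dominates $s\in C$ would be a best response to the belief justifying $s$, contradicting uniqueness. ∎

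**Lemma 2.** *Let $(W^A,W^B)$ result from a complete elimination sequence. Then (i) $W^i$ contains a best response to each belief on $W^{-i}$, and (ii) each $s\in W^i$ is a best response to a belief whose support is exactly $W^{-i}$.*

**Proof.** (i) Fix the belief, and suppose that player $i$'s current set contains best responses to it. Among them, choose one that does best against the uniform distribution on the opponent's current set. A mixture weakly dominating it would consist of such best responses and do strictly better against that distribution, which is impossible. So a best response survives each step.

(ii) In a finite two-player game, a strategy that no mixed strategy weakly dominates is optimal against some full-support belief (Pearce, 1984, Lemma 4). Apply this to the final reduced game and use (i). ∎

## 3. Strategies that are never eliminated

### *3.1 Staircases*

An allocation is a *staircase* if its bids, in ascending order, are at least $0,1,\dots,K-1$, respectively.

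**Proposition 1.** *Every staircase is immune.*

**Proof.** See the Appendix. ∎

The idea is that taking one unit from every other battlefield and giving these units to the lowest bid produces another staircase. Against it, the original allocation wins $K-1$ battlefields.

### *3.2 Illustration*

Let $s$ be uniform on $S$, and let $u\le K-1$. The probability that $u$ given battlefields carry prescribed bids is at most
$$\binom{N+K-1-u}{K-1-u}\Big/\binom{N+K-1}{K-1}=\prod_{v=1}^u\frac{K-v}{N+K-v}\le m^{-u}.\tag{1}$$

**Corollary 1.** *For fixed $K$, all but a share $O(N^{-2})$ of the allocations are immune. In $\mathcal B_\alpha(120,6)$, more than 97% are immune, including $(110,4,3,2,1,0)$.*

**Proof.** If $s$ is not a staircase, then for some $u\ge2$ it has $u$ bids in $\{0,\dots,u-2\}$. For $N\ge K^2$, necessarily $u<K$. By (1), the share of such allocations is at most
$$\sum_{u=2}^{K-1}\binom Ku(u-1)^u\prod_{v=1}^u\frac{K-v}{N+K-v}=O(N^{-2}).$$
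For $N=120$ and $K=6$, the sum is below $0.0194+0.0051+0.0007+0.0001<0.026$. ∎

By comparison, the equilibria of $\mathcal B_1(120,6)$ use only the allocations with no bid above 40, about 27% of $S$.

## 4. The share of eliminated strategies

### *4.1 Dominated strategies*

A large bid becomes untenable when enough battlefields are left empty.

**Proposition 2.** *An allocation with $z\ge2$ empty battlefields and largest bid $M\ge2$ is strictly dominated by a mixed strategy if*
$$\frac{N}{z(M-1)}+\frac{\alpha}{\gamma\min\{M,z\}}<\frac12 .$$

**Proof.** Put $q=\min\{M,z\}$ and $\eta=\alpha/(\gamma q)$. Withdraw the bid $M$, at a loss of at most one. With probability $1-\eta$, place $v$ and $M-v$ on two random empty battlefields, where $v$ is uniform on $\{1,\dots,M-1\}$. With probability $\eta$, spread the $M$ units over $q$ random empty battlefields, giving each at least one.

Fix the opponent's allocation $t$ and an empty battlefield $k$. If $t_k\ge1$, the expected gain there is at least
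$$\frac{2(1-\eta)}z\Big(1-\frac{t_k}{M-1}\Big).$$
If $t_k=0$, the gain is $(2\gamma(1-\eta)+\alpha)/z$, which obeys the same bound because $2\gamma+\alpha=2$. The total gain is therefore at least $2(1-\eta)\big(1-\frac N{z(M-1)}\big)>1$. ∎

**Example 1.** *In the Arad-Rubinstein game, $(60,30,30,0,0,0)$ is strictly dominated.*

Let $y=t_4+t_5+t_6$, and consider three moves in which $v$ and the receiving battlefields are uniformly random.

- Withdraw the bid 60, and place $v\in\{1,\dots,59\}$ and $60-v$ on two empty battlefields. The net gain is at least $1-\frac{2y}{177}$.
- Shift $v\in\{1,\dots,60\}$ units from battlefield 1 to an empty one. The net gain is at least $1-\frac y{180}-\frac{t_1+1}{60}$.
- Shift $v\in\{1,\dots,30\}$ units from each of battlefields 2 and 3 to the same empty one. The net gain is at least $1-\frac y{180}-\frac{t_2+t_3+2}{30}$.

With weights $\frac39,\frac49,\frac29$, the net gain is at least $\frac19\big(9-\frac4{59}\cdot123\big)>0$ against every $t$.

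The next example generalizes Example 5 of EK and shows that their condition $\alpha<2/K$ is sharp.

**Example 2.** *For $2/K\le\alpha\le1$, the allocation $(N-K+1,1,\dots,1)$ weakly dominates $(N,0,\dots,0)$.*

Switching gains $\gamma$ for each zero and $\alpha/2$ for each one among $t_2,\dots,t_K$. If $t_1<N-K+1$, nothing is lost. If $t_1=N-K+1$, the loss is $\gamma$, and there is a zero or there are $K-1$ ones. If $t_1>N-K+1$, the loss is at most one, and there are two zeros, or a zero and a one. The gain covers the loss in each case, strictly so for $t=(0,N,0,\dots,0)$.

### *4.2 The threshold*

**Proposition 3.** *Fix $\alpha\in[0,2)$ and $\varepsilon>0$, and let $K\to\infty$ with $N=N(K)\ge K$.*

*(i) If $N\le(\frac12-\varepsilon)K\ln K$, the share of allocations strictly dominated by a mixed strategy tends to one.*

*(ii) If $N\ge(\frac12+\varepsilon)K\ln K$, the share of allocations weakly dominated by a mixed strategy tends to zero.*

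*(iii) If $N\ge(1+\varepsilon)K\ln K$, the share of immune allocations tends to one.*

**Proof.** See the Appendix. ∎

### *4.3 Discussion*

Near the threshold, a typical allocation has about $K/m$ empty battlefields and a largest bid of about $m\ln K$. Proposition 2 applies when their product, $K\ln K$, exceeds $2N$. Part (ii) says that no other mixed deviation yields a better constant. Part (iii) says that no elimination sequence yields a constant above one.

For $\alpha=0$, part (i) contrasts sharply with EK's Proposition 4. Pure strategies dominate nothing, while mixed strategies strictly dominate almost everything.

## 5. The largest surviving bid

### *5.1 A fourth-power law*

**Proposition 4.** *For each $\alpha\in[0,2)$ there is $c_\alpha>0$ with the following property. For all $N\ge K\ge3$, every complete elimination sequence, and each player $i$, the largest bid $M^*$ occurring in $W^i$ satisfies*
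$$c_\alpha\min\{N,m^4\}\;\le\;M^*\;\le\;\min\Big\{N,\ \frac{10}{\gamma}\lceil2m\rceil^4\Big\}.$$

**Proof.** See Subsection 5.3 for the upper bound and the Appendix for the lower bound. ∎

Thus, a bid amounting to a nonvanishing fraction of the budget survives precisely when $N$ is at least of order $K^{4/3}$.

### *5.2 Discussion*

The exponent has an informal explanation. A player who keeps a very large bid must believe that extra units would achieve little elsewhere. She expects to be ahead on most battlefields and far behind on the rest. Along a chain of beliefs about beliefs, most bids therefore fall at each step.

A typical bid can fall only about $m$ times, so about one battlefield in $m$ must be lifted at each step. The budget pays for lifts of size $m^2$. Overturning one lift in expectation then costs about $m^3$ units.

Consequently, if the large bid is allowed to decline by a sufficient multiple of $m^3$ per step, one can follow a chain with too few lifts. Such a chain must end within order $m$ steps, so the large bid is at most of order $m\cdot m^3$. The construction in the Appendix attains all these orders simultaneously.

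### *5.3 Proof of the upper bound*

Put
$$T=\lceil2m\rceil,\qquad r=2T^2,\qquad u=\lfloor4T/\gamma\rfloor+1,\qquad j=ur .$$
Then $N/r\le K/(4T)$ and $Tj\le10T^4/\gamma$. We show that all surviving bids are below $Tj$. If $u\ge K$, then $N<Tj$, so assume $u\le K-1$.

*Claim. If $s\in W^i$ and $s_1\ge j$, there is $t\in W^{-i}$ with $t_1\ge s_1-j$ such that $t_k\ge s_k$ for fewer than $K/(2T)$ battlefields $k\ge2$.*

Take a belief for $s$ as in Lemma 2(ii). Let $E$ be the event $t_1\ge s_1-j$, and let $\nu(t)$ count the $k\ge2$ with $s_k\le t_k<s_k+r$. Consider taking $j$ units from battlefield 1 and adding $r$ units to each of $u$ random other battlefields. The expected loss is at most $\Pr(E)$, and the expected gain is at least $\gamma u\,\mathbb E[\nu]/(K-1)$. Since $s$ is optimal,
$$\mathbb E[\nu]\le\frac{K-1}{\gamma u}\Pr(E).\tag{2}$$

Suppose $\Pr(E)=0$. By (2) and full support, every $t\in W^{-i}$ has $t_1<s_1$ and $\nu(t)=0$. It therefore earns at most $N/r\le K/8$ against $s$. But outbidding the $\lfloor K/2\rfloor$ lowest bids of $s$ costs at most $N/2+K/2\le N$ and earns more. This contradicts Lemma 2(i).

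Hence $\Pr(E)>0$, and by (2) some $t$ in $E$ has $\nu(t)<K/(4T)$. At most $N/r\le K/(4T)$ further battlefields have $t_k\ge s_k+r$. This proves the claim.

Now suppose that a surviving allocation $s^0$ bids at least $Tj$, say on battlefield 1. Applying the claim to the two players in turn gives $s^1,\dots,s^T$. In total, fewer than $K/2$ battlefields $k\ge2$ ever fail to decrease strictly along this chain. However, at least $K/2$ battlefields have $s^0_k<2m\le T$, and battlefield 1 is not among them. None of these bids can decrease strictly $T$ times, a contradiction. ∎

## 6. Conclusion

With many battlefields, dominance removes almost every allocation when the fair share is well below $\ln K$, and almost none when it is well above. Complete elimination bounds bids only at the fourth power of the fair share.

Three questions remain open. We have not determined the effect of iteration for $N$ between $\frac12K\ln K$ and $K\ln K$. The constants in Proposition 4 are far apart. Finally, its upper bound uses full-support beliefs, so it does not cover iterated strict dominance.

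## A. Appendix

**Proof of Proposition 1.** We show that the staircases form a self-justifying set. Any $x\ne t$ loses a battlefield against $t$, so $\pi(x,t)\le K-1$. If $\alpha K/2>K-1$, every allocation is thus the unique best response to itself.

Assume $\alpha K/2\le K-1$, so that no payoff exceeds $K-1$. Let $s$ be a staircase, sorted in ascending order. For each $x\ne s$, we find a staircase $t$ with
$$\pi(s,t)=K-1>\pi(x,t).\tag{A.1}$$
Then $s$ is the unique best response to the uniform mixture of these staircases.

Choose $l$ with $x_l<s_l$. Let $k=1$ if $l\neq1$, and $k=2$ otherwise. The numbers $s_v-1$, $v\ne k$, are at least $0,1,\dots,K-2$, respectively. For $k=2$, this uses $s_1>x_1\ge0$.

*Case 1: $x_k\le s_k+K-1$, or $x_v<s_v$ for some $v\notin\{k,l\}$.* Let $t_k=s_k+K-1$ and $t_v=s_v-1$ for $v\ne k$. Then $t$ is a staircase, $\pi(s,t)=K-1$, and $x$ fails to win at least two battlefields. If $x\ne t$, one of them is lost, so (A.1) holds. It also holds if $x=t$ and $\alpha K/2<K-1$. If $x=t$ and $\alpha K/2=K-1$, use $s$ in place of $t$, since $\pi(s,s)=K-1>1=\pi(x,s)$.

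*Case 2: otherwise.* Now $d=x_k-s_k\ge K$ and $x_l\le s_l-d$. Let
$$t_k=x_k,\qquad t_l=s_l-d+K-2,\qquad t_v=s_v-1\quad(v\ne k,l).$$
These bids sum to $N$, and $t$ is a staircase because $t_k\ge K-1$ and $t_l\ge K-2$. Since $x_l<t_l<s_l$, the allocation $s$ wins $K-1$ battlefields, while $x$ loses $l$ and ties $k$. So (A.1) holds. ∎

The next two lemmas prepare the proofs of Propositions 3 and 4.

**Lemma A.1.** *Let $s\in S$ and $L>0$. Suppose a random allocation $t$ satisfies, for all $k$ and all integers $d$,*

*(a) $\Pr(s_k\le t_k\le s_k+d)\le d/L$ if $d\ge0$;*

*(b) $\Pr(s_k-d<t_k<s_k)\ge d/L$ if $2\le d\le s_k$;*

*(c) $\gamma\Pr(t_k=s_k-1)\ge1/L$ if $s_k\ge1$.*

*Then $s$ is the unique best response to the distribution of $t$.*

**Proof.** A bid $x$ on battlefield $k$ earns $\gamma\Pr(t_k\le x-1)+(1-\gamma)\Pr(t_k\le x)$. By (a), raising $s_k$ by $d\ge1$ gains at most $(d-\gamma)/L<d/L$. By (b) and (c), lowering it by $d\ge1$ loses at least $d/L$. Any deviation raises and lowers bids by the same positive total. ∎

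Fix an integer $H\ge1$. For a sequence $D=(D_0,D_1,\dots)$ of positive integers, write
$$B_b=D_0+\dots+D_b,\qquad D^+=(D_1,D_2,\dots),\qquad \Gamma(D)=\sum_{b=2}^H\frac{(D_b-D_{b-1})^2}{D_b}.$$
Let $C(D,L)$ be the set of allocations that have no bid above $L$ and, for each $b=0,\dots,H-1$, at most $B_b$ bids less than or equal to $b$. Call $D$ a *profile* if $D_0=D_1$, $B_H\ge K$, and $D_{b-1}\le D_b\le4D_{b-1}$ for all $b\geq 1$.

**Lemma A.2.** *Let $D$ be a profile. Let $n\ge8$, $L$, and $j$ be integers such that $n$ divides $L$, $L\ge16nm$, and $8/\gamma\le j\le L/n$. Suppose $s\in C(D,L)$ satisfies*
$$\frac{\|s\|^2}{2L}+\frac{n+1}{2n}D_0L+nj\,\Gamma(D)+2nL+KH+9mD_H+\frac{3N}n\le N.\tag{A.2}$$
*Then $s$ is the unique best response to a belief on $C(D,L)\cup C(D^+,L-j)$. If $j=L/n$, the belief can be taken on $C(D,L)$.*

**Proof.** Sort $s$ in ascending order, and let $z\le D_0$ be its number of zeros. Put $\Delta=L/n$ and $w=nj/L\le1$. Note that $L-j\ge7L/8$, and that (A.2) implies $L\le N$ and $H\le m$.

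*Step 1: Random choices.* Consider positions $1,\dots,B_H$. The first $K$ are the battlefields, and any others are dummies. For $2\le b\le H$, *layer* $b$ consists of positions $B_{b-1}+1,\dots,B_b$. Draw the following three objects independently.

- **A cap $\Lambda$ and a set $J$.** Let $\Lambda=L$ with probability $w$, and $\Lambda=L-j$ otherwise. In either case, $J$ contains $D_0-z$ uniformly chosen positions among $z+1,\dots,2D_0$. If $\Lambda=L$, it also contains $D_b-D_{b-1}$ uniformly chosen positions from each layer $b$.
- **A set $F$** of $f=\lceil N/(L-j)\rceil$ uniformly chosen positions among the first $\lceil K/2\rceil$.
- **Labels** $\ell_k=(k+U)\bmod n$, with $U$ uniform on $\{0,\dots,n-1\}$, as in systematic sampling.

Let $p_k=\Pr(k\in J)$. Then $p_k\le\frac12$ for $k\le2D_0$, and $p_k=w(D_b-D_{b-1})/D_b\le\frac34$ in layer $b$. Also $|J|\le D_H$.

Since $f\le3N/L<K/2$, the set $F$ is well defined, and $\Pr(k\in F)\le6m/L\le\frac12$. Every $k\in F$ has $s_k\le2m$.

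Define preliminary bids by
$$\tau_k=\begin{cases}\min\{\Lambda,\ L-\ell_k\Delta\}&\text{if }s_k=0,\\ \lceil8m+p_kL\rceil&\text{if }1\le s_k\le2m,\ k\in J,\\ \lceil8m\rceil&\text{if }1\le s_k\le2m,\ k\in F\setminus J,\\ \min\{s_k-1,\ \Lambda,\ \max\{H,s_k-\ell_k\Delta\}\}&\text{otherwise.}\end{cases}$$
All of them lie in $[0,\Lambda]$, because $9m+\frac34L\le\frac78L$.

*Step 2: The budget.* We bound $\sum_k\tau_k$ for every realization. The zeros occupy consecutive positions, and $L-\ell\Delta$ averages $\frac{n+1}{2n}L$ over a cycle of labels. The first three cases therefore contribute at most
$$\frac{n+1}{2n}zL+nL,\qquad \frac{(D_0-z)L}2+nj\,\Gamma(D)+9mD_H,\qquad 9mf\le\frac{2N}n,$$
respectively.

In the fourth case, $\tau_k\le H+(s_k-\ell_k\Delta)^+$. For a fixed label $\ell$, the quantity $(s_k-\ell\Delta)^+$ is nondecreasing in $k$ and at most $L$. At each battlefield with label $\ell$, except the last, it is at most its average over the $n$ consecutive battlefields starting there. Hence
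$$\sum_k(s_k-\ell_k\Delta)^+\le nL+\sum_k\frac1n\sum_{\ell=0}^{n-1}(s_k-\ell\Delta)^+\le nL+\frac Nn+\frac{\|s\|^2}{2L},$$
where we used $\sum_{\ell\ge1}(x-\ell\Delta)^+\le x^2/(2\Delta)$.

By (A.2), the four contributions add up to at most $N$. Since $f\Lambda\ge N$, we can increase the bids in $F$, keeping them at most $\Lambda$, until the total is exactly $N$. Call the resulting random allocation $t$. Bids in the fourth case are unchanged.

*Step 3: The support.* Let $b<H$ and $t_k\le b$. In the first three cases, $t_k\ge8m>H$. So $k$ falls under the fourth case, and $t_k=s_k-1$. Thus $1\le s_k\le b+1\le m$, which gives $k\notin J$ and $z<k\le B_{b+1}$. For $b+1=H$, the last inequality follows from $B_H\ge K$.

Among the first $B_{b+1}$ positions, the zeros and $J$ together occupy $D_{b+1}$ positions if $\Lambda=L$, and $D_0$ otherwise. So the number of $k$ with $t_k\le b$ is at most $B_b$ in the former event, and at most $D_1+\dots+D_{b+1}$ in the latter. Accordingly, $t\in C(D,L)$ or $t\in C(D^+,L-j)$. If $j=L/n$, only the former event occurs.

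*Step 4: Incentives.* We verify the conditions of Lemma A.1.

Suppose $s_k=0$. Only (a) is needed, and only for $d<L$. For $d<L-j$, the event $t_k\le d$ requires $(n-\ell_k)\Delta\le d$, which has probability at most $d/L$. For $L-j\le d<L$, use $\Pr(t_k=L)\ge w/n=j/L$.

Suppose $1\le s_k\le2m$. Then $t_k\ge s_k$ only if $k\in F\cup J$. Moreover, $t_k-s_k\ge6m$ if $k\in F$, and $t_k-s_k\ge6m+p_kL$ if $k\in J$. The probability in (a) is thus zero for $d<6m$, at most $6m/L$ for $d<6m+p_kL$, and always at most $6m/L+p_k$. This proves (a).

Further, $t_k=s_k-1$ whenever $k\notin F\cup J$ and $\ell_k=0$. This has probability at least $1/(8n)$. Since $L\ge16nm$ and $L\ge nj\ge8n/\gamma$, conditions (b) and (c) follow.

Suppose $s_k>2m$. Then $t_k<s_k$, so (a) holds. We have $t_k=s_k-1$ whenever $\Lambda=L$ and $\ell_k=0$, which has probability $j/L$. This gives (c), and (b) for $d\le j$. For $j<d\le s_k$, both $s_k-1$ and $\Lambda$ exceed $s_k-d$. Hence $t_k>s_k-d$ whenever $\ell_k\Delta<d$, which has probability $\lceil d/\Delta\rceil/n\ge d/L$. ∎

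**Proof of Proposition 3.** Let $s$ be uniform on $S$.

*Part (i).* Let $X_1,\dots,X_K$ be independent with $\Pr(X_k=x)=p(1-p)^x$ for $x\geq 0$, where $p=1/(m+1)$. Conditional on having sum $N$, this vector is uniform on $S$. The conditioning event has probability
$$p\binom{N+K}{K}p^K(1-p)^N\ge\frac p{N+K+1}\ge K^{-2}$$
for large $K$. Here we used that $K$ is the mode of the binomial distribution with parameters $N+K$ and $p$, and that $m\le\ln K$.

Fix $\delta\in(0,1)$ with $(1-\delta)^2>1-2\varepsilon$. By the Chernoff bound, fewer than $(1-\delta)Kp$ of the $X_k$ vanish with probability at most $\exp(-\delta^2Kp/2)$. For $x=\lceil(1-\delta)m\ln K\rceil+1$, we have
$$\Pr(X_k\ge x)\ge e^{-x/m}\ge e^{-2}K^{\delta-1}.$$
So all $X_k$ are below $x$ with probability at most $\exp(-e^{-2}K^\delta)$. Both failure probabilities are $o(K^{-2})$.

With probability tending to one, $s$ therefore has $z\ge(1-\delta)K/(m+1)$ zeros and a largest bid $M\ge x$. In that event, $\min\{M,z\}\to\infty$ and
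$$\frac N{z(M-1)}\le\frac{m+1}{(1-\delta)^2\ln K}\le\frac{1-2\varepsilon}{2(1-\delta)^2}+o(1).$$
Proposition 2 applies for large $K$.

*Parts (ii) and (iii).* Let $\kappa=\frac12+\varepsilon$ or $\kappa=1+\varepsilon$, respectively, so that $m\ge\kappa\ln K$. Fix $\delta>0$ with $(1+\delta)^2<1+\varepsilon$. Put $n=H=\lceil(\ln K)^{3/4}\rceil$. Let $L$ be the least multiple of $n$ that is at least $(1+\delta)m\ln K$, and let $j=L/n$. Define
$$D_0=\Big\lceil\frac{(1+\delta)K}{\kappa\ln K}\Big\rceil,\qquad y=\Big\lceil\frac{3K}{H^2}\Big\rceil,\qquad D_b=D_0+(b-1)y\quad(b\ge1).$$
For large $K$, this is a profile, because $y=o(D_0)$ and $B_H\ge yH(H-1)/2\ge K$. The conditions on $n$, $L$, and $j$ in Lemma A.2 hold as well.

We have $D_0L/N\to(1+\delta)^2/\kappa$ and $\Gamma(D)\le Hy^2/D_0=o(D_0)$. Also $nL=o(N)$, $H=o(m)$, and $D_H=o(K)$. After division by $N$, condition (A.2) therefore reads
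$$\frac{\|s\|^2}{2LN}+\frac{(1+\delta)^2}{2\kappa}+o(1)\le1,\tag{A.3}$$
where the $o(1)$ term does not depend on $s$.

Next, we show that $\Pr(s\in C(D,L))\to1$. For $0\le x\le N$,
$$\Pr(s_k\ge x)=\prod_{v=1}^{K-1}\Big(1-\frac x{N+v}\Big)\le\exp\Big(-\frac{x(K-1)}{N+K}\Big).\tag{A.4}$$
So some bid exceeds $L$ with probability at most $K^{-\delta+o(1)}$. Let $u=\lceil\sqrt K\rceil$. By (1) and Markov's inequality, the probability that some value $b<H$ is bid on more than $D_0$ battlefields is at most
$$H\binom Kum^{-u}\Big/\binom{D_0}u\le H\Big(\frac K{m(D_0-u)}\Big)^u\le H\Big(\frac{1+o(1)}{1+\delta}\Big)^u\to0 .$$

In part (ii), the second term of (A.3) is below one. By (A.4), $\mathbb E\|s\|^2=O(Km^2)=o(LN)$, so (A.3) holds with probability tending to one. By Lemma A.2, $s$ is then a unique best response, and hence not weakly dominated.

In part (iii), the second term of (A.3) is below $\frac12$, and $\|s\|^2\le LN$ throughout $C(D,L)$. For large $K$, Lemma A.2 thus applies to every member of $C(D,L)$. This set is self-justifying, and Lemma 1 completes the proof. ∎

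**Proof of the lower bound in Proposition 4.** Let
$$h=\big\lfloor\min\{m/20,\ K^{1/3}\}\big\rfloor,$$
and let $j$ be the largest multiple of 30 not exceeding $mh^2/15000$. Choose an integer $h_0\ge1440$, depending only on $\alpha$, such that $h\ge h_0$ implies
$$j\ge mh^2/30000\ge\max\{16m,\ 8/\gamma\}.$$

*Case 1: $h\ge h_0$.* Put $n=30$, $H=2h$, and $a=\lceil3K/h^3\rceil\le4K/h^3$. For $g=0,\dots,h$, define
$$L_g=(30+g)j,\qquad D^g_b=a\max\{1,b-g\}^2 .$$
Each $D^g$ is a profile, since its terms up to index $H$ sum to at least $a(1^2+\dots+h^2)\ge K$. The integers $n$, $L_g$, and $j$ meet the conditions of Lemma A.2. Moreover,
$$L_g\le2hj,\qquad \Gamma(D^g)\le8ha,\qquad D^g_H\le4h^2a\le16K/h .$$

We check (A.2) for every $s\in C(D^g,L_g)$. Its first term is at most $N/2$. The next three sum to at most
$$(2+240+120)\,haj\le1448\,Kj/h^2\le N/10 .$$
The last three are at most $2hK$, $144N/h$, and $N/10$, and so each is at most $N/10$. Thus (A.2) holds.

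For $g\ge1$, we have $(D^g)^+=D^{g-1}$ and $L_g-j=L_{g-1}$. For $g=0$, we have $j=L_0/n$. By Lemma A.2, the set
$$\bigcup_{g=0}^hC(D^g,L_g)$$
is therefore self-justifying.

Now place $L_h\le mh^3/7500\le N/2$ units on battlefield 1, and spread the rest as evenly as possible. The other bids lie between $\lfloor m/2\rfloor\ge H$ and $3m\le L_h$. This allocation belongs to $C(D^h,L_h)$ and is immune by Lemma 1. Since $h\ge\min\{m,K^{1/3}\}/40$,
$$M^*\ge L_h\ge\frac{mh^3}{30000}\ge\frac{\min\{m^4,N\}}{30000\cdot40^3}.$$

*Case 2: $h<h_0$.* If $m\le h_0^3$, then $M^*\ge m\ge m^4/h_0^9$, because $W^i$ is nonempty. If $m>h_0^3$, then $h<h_0$ forces $K<h_0^3<m$, so that $N>K^2$. The staircase
$$\Big(0,1,\dots,K-2,\ N-\tbinom{K-1}2\Big)$$
is then immune by Proposition 1, and $M^*\ge N/2$.

Taking the smallest of the three constants as $c_\alpha$ completes the proof. ∎
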